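# Two-Sample Testing under Hidden Selection Bias: A Staircase of Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

A difference between two samples may be the work of selection on variables that nobody recorded. We ask how many observations are needed to rule this out when hidden selection changes the odds of group membership by a factor of at most $\Gamma$. Let $\gamma=(\Gamma-1)/(\Gamma+1)$, and let $\varepsilon$ be the $L_1$ amount by which the difference exceeds what such selection can produce. Consider Hölder densities of order $s$ on $[0,1]^d$ whose average is bounded below. As $\varepsilon\to0$ with $\varepsilon/\gamma$ fixed in an interval $(\delta_j,\delta_{j-1})$, the minimax sample size has order
$$\varepsilon^{-2-\frac ds\left(1-\frac1{2j}\right)} .$$
The thresholds $\delta_0=\infty,\ \delta_1=1/4,\ \delta_2\approx0.057,\dots$ are given explicitly by Chebyshev polynomials, so the exponent has infinitely many jumps. A statistic of order $2j$ attains the rate. Below the first threshold, no maximum mean discrepancy separates the hypotheses. For fixed $\Gamma>1$ and small $\varepsilon$, we show that arbitrary distributions on $k$ points have sample complexity of order $k/(\varepsilon\log k)+k/(\varepsilon^2\log^3k)$, and that densities with $L_1$ smoothness $s\le1$ have separation rate $(n\log^3n)^{-s/(2s+d)}$.

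## 1 Introduction

Omnibus two-sample tests can detect any difference between two distributions. In observational data, this includes differences created by the way individuals entered the samples. Bellot and van der Schaar [2] correct the maximum mean discrepancy (MMD) test [10] by reweighting on recorded confounders. Their experiments point to two remaining problems. The sample size required grows with the strength of the bias, and every test they consider loses its level once some confounders are hidden.

To see why hidden bias changes the nature of the problem, suppose an agency compares the earnings of participants and non-participants in a training program across many narrow income brackets. It believes that unrecorded motivation could move the share of participants in a bracket from 50% to anywhere between 45% and 55%. In one city every bracket has a share of 45% or 55%. In another, a quarter of the brackets have a share of 40% or 60%, and the rest have 50%. Selection can explain the first city but not the second. Yet the mean squared imbalance, which is what a quadratic statistic measures, is the same in both. Fourth moments tell these cities apart, and subtler cases need higher moments still.

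Bounding the odds of hidden selection is the standard approach to sensitivity analysis [19, 20, 22], usually for an average effect or a statistic chosen in advance. Recent kernel tests for distributional effects assume that all confounders are recorded [7, 18]. Without bias, the cost of omnibus testing is well understood [1, 6, 13]. Our question is how that cost depends on the bias allowed.

**Contributions.**

- For $k$ brackets of equal pooled mass, we determine the sample complexity for all $\Gamma\le3$ at once, up to constants and an arbitrarily small slack in $\varepsilon/\gamma$ (Theorem 1). Its dependence on $k$ passes through $k^{1/2},k^{3/4},k^{5/6},\dots$ at explicit thresholds.
- The same thresholds govern Hölder densities whose average is bounded below (Theorem 2). In that class the MMD can work only on the first step (Proposition 3).
- For fixed $\Gamma>1$ and small $\varepsilon$, we find the exact order, including logarithms, for arbitrary discrete distributions (Theorem 3) and for densities with $L_1$ smoothness $s\le1$ (Theorem 4).

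## 2 Background

Let $Y^0,Y^1$ be potential outcomes, let $T\in\{0,1\}$ be the group, with $\Pr(T=1)=1/2$, and let $P_t$ be the law of $Y^t$ given $T=t$. Hidden selection has strength at most $\Gamma\ge1$ if
$$\Gamma^{-1}\le\frac{\Pr(T=1\mid Y^0,Y^1)}{\Pr(T=0\mid Y^0,Y^1)}\le\Gamma. \tag{1}$$
This is the marginal sensitivity model [20, 22].

Define the *pooled law* $M=(P_0+P_1)/2$ and the *contrast* $\theta$ by $dP_1=(1+\theta)\,dM$ and $dP_0=(1-\theta)\,dM$. The *unexplained difference* is
$$\Delta=\int(|\theta|-\gamma)_+\,dM=\frac12\int\big((1-\gamma)p_1-(1+\gamma)p_0\big)_++\frac12\int\big((1-\gamma)p_0-(1+\gamma)p_1\big)_+ , \tag{2}$$
where $p_0,p_1$ are densities with respect to any dominating measure.

**Proposition 1.** *Under (1), $\mathrm{TV}(P_{Y^1},P_{Y^0})\ge\Delta$. Conversely, every pair $(P_0,P_1)$ with $\Delta=0$ arises from a model that satisfies (1) and has $Y^0=Y^1$.*

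Proofs are collected in Supplement A. By Proposition 1, the null hypothesis $P_{Y^1}=P_{Y^0}$ of [2] is compatible with the observed laws exactly when $\Delta=0$, that is, when $\Gamma^{-1}\le dP_1/dP_0\le\Gamma$.

Recorded confounders $X$ with a known propensity score $e(X)$ can be included when the null is $Y^0=Y^1$. Keep each treated unit with probability $1-e(X)$ and each control with probability $e(X)$. If hidden selection changes the odds given $X$ by a factor of at most $\Gamma$, the two resulting laws of $(X,Y)$ have $\Delta=0$.

### 2.1 Preliminaries on minimax testing

We observe $n$ independent draws from each of $P_0$ and $P_1$, and test
$$\mathcal H_0:\Delta=0\qquad\text{versus}\qquad\mathcal H_1:\Delta\ge\varepsilon .$$
For a class $\mathcal P$ of pairs, $n^*(\mathcal P)$ is the smallest $n$ at which some test has both error probabilities at most $0.1$ uniformly over $\mathcal P$. We write $\asymp$ for equality up to constant factors.

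## 3 A Chebyshev Statistic

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. It is bounded by one on $[-1,1]$, and outside that interval it grows faster than any other such polynomial. Define the *Chebyshev discrepancy* and its threshold by
$$\mathrm{CD}_j=\int\mathsf T_j(\theta/\gamma)^2\,dM,\qquad\delta_j=\max_{x\ge1}\frac{x-1}{\mathsf T_j(x)^2},\qquad\delta_0=\infty .$$
The definition of $\delta_j$ gives, for every real $x$,
$$\mathsf T_j(x)^2\ge(|x|-1)_+/\delta_j. \tag{3}$$

**Proposition 2.** *The thresholds decrease strictly, and $1/(5j^2)<\delta_j\le1/(4j^2)$. For $\gamma>0$ we have $\mathrm{CD}_j\ge\Delta/(\gamma\delta_j)$, while $\Delta=0$ implies $\mathrm{CD}_j\le1$. Hence $\Delta=0$ if and only if $\mathrm{CD}_j\le1$ for all $j$.*

On a finite space, $\mathrm{CD}_1$ is the squared MMD for the kernel $\mathbf 1\{y=y'\}/(4\gamma^2M(y))$. For given $M$, $\mathrm{CD}_j$ is a polynomial of degree $2j$ in the cell probabilities, and we estimate it without bias from the cell counts. The test rejects when the estimate exceeds one by a fixed margin, or when a single cell is grossly imbalanced.

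### 3.1 Hypothesis testing with the Chebyshev discrepancy

Let $\mathcal U_k$ be the class of pairs on $k$ points whose pooled law is uniform. Put
$$j(\rho)=\min\{j\ge1:\delta_j<\rho\},\qquad N(j)=\frac{k^{1-1/(2j)}}{\varepsilon^2\,\min(j,\log k)^3},$$
with $j(\infty)=1$.

**Theorem 1** (The staircase). *For each $\eta\in(0,1/2]$ there are positive constants $c,C,k_0$ such that, for all even $k\ge k_0$, all $\gamma\in[0,1/2]$ and all $\varepsilon\in(0,1/2]$,*
$$c\,N\big(j((1+\eta)\varepsilon/\gamma)\big)\le n^*(\mathcal U_k)\le C\,N\big(j((1-\eta)\varepsilon/\gamma)\big).$$
*In particular, if $\varepsilon/\gamma$ is a fixed number in $(\delta_j,\delta_{j-1})$, then $n^*(\mathcal U_k)\asymp k^{1-1/(2j)}/\varepsilon^2$.*

| $\varepsilon/\gamma$ | Order of the statistic | $\varepsilon^2n^*$ |
|---|---|---|
| above $1/4$ | 2 | $k^{1/2}$ |
| between $0.0566\ldots$ and $1/4$ | 4 | $k^{3/4}$ |
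| between $0.0247\ldots$ and $0.0566\ldots$ | 6 | $k^{5/6}$ |
| below $1/\log^2k$ | $\asymp\log k$ | $k/\log^3k$ |

Table 1: The first three steps of Theorem 1 and its final plateau.

We turn to continuous outcomes. Let $\mathcal S_s$ be the class of pairs on $[0,1]^d$ whose pooled density $m$ and contrast $\theta$ lie in the Hölder ball of order $s>0$ and radius $R$, with $m\ge1/R$. Here $R$ is any fixed constant that is large enough in terms of $s$ and $d$.

**Theorem 2** (Smooth densities). *Let $\varepsilon\to0$.*

1. *If $\varepsilon/\gamma$ is a fixed number in $(\delta_j,\delta_{j-1})$, then*
$$n^*(\mathcal S_s)\asymp\varepsilon^{-2-\frac ds\left(1-\frac1{2j}\right)} .$$
2. *If $\gamma\le1/2$ and $\varepsilon/\gamma\to0$, then $n^*(\mathcal S_s)=\varepsilon^{-2-d/s+o(1)}$.*

*The tests keep their level without any smoothness of $\theta$.*

The first step is the classical testing rate $\varepsilon\asymp n^{-2s/(4s+d)}$ [1, 13]. Hidden bias therefore costs only a constant factor when $\gamma/\varepsilon$ is a fixed number below four, and it costs a power of $1/\varepsilon$ when that number exceeds four. The later steps approach the rate for estimating the densities. The first threshold also limits the MMD, however much data is available.

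**Proposition 3** (Limit of the MMD). *Fix $\varepsilon/\gamma<1/4$ and let $\varepsilon$ be small enough. For every bounded measurable positive semidefinite kernel, $\mathcal S_s$ contains a null pair and an alternative pair with the same pooled law such that the MMD of the alternative is at most that of the null.*

### 3.2 Bias of fixed strength

We now fix $\Gamma$ and drop the assumptions on the pooled law. Let $\mathcal A_k$ be the class of all pairs on $k$ points.

**Theorem 3** (Arbitrary discrete distributions). *Fix $\gamma\in(0,1)$. For all $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0(\gamma)$,*
$$n^*(\mathcal A_k)\asymp\frac{k}{\varepsilon\log k}+\frac{k}{\varepsilon^2\log^3k},$$
*with constants depending only on $\gamma$. The upper bound holds with an absolute constant for all $\gamma\in[0,1)$ and $\varepsilon\in(0,1]$.*

Without bias, the answer is $k^{2/3}/\varepsilon^{4/3}+k^{1/2}/\varepsilon^2$ [6].

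For $s\in(0,1]$ and fixed $R\ge10$, let $\mathcal N_s$ be the class of pairs of densities on $[0,1]^d$ which, extended by zero, satisfy $\int|p(y+z)-p(y)|\,dy\le R\|z\|_1^s$ for all $z\in\mathbb R^d$.

**Theorem 4** (Exact rate at fixed strength). *Fix $\gamma\in(0,1)$ and $s\in(0,1]$. As $\varepsilon\to0$,*
$$n^*(\mathcal N_s)\asymp\frac{\varepsilon^{-2-d/s}}{\log^3(1/\varepsilon)} .$$
*Equivalently, the separation rate is $(n\log^3n)^{-s/(2s+d)}$. The test keeps its level for every null pair on $[0,1]^d$, smooth or not.*

## 4 Relationships to Privacy Auditing and Other Testing Problems

The null $\Delta=0$ says that $P_0$ and $P_1$ satisfy the inequalities of pure differential privacy with parameter $\log\Gamma$. By (2), $\Delta$ is proportional to the sum of the two hockey-stick divergences. Gilbert and McMillan [9] studied the testing of privacy guarantees, with bounds that are linear or nearly linear in $k$. Liu and Oh [17] showed that estimating these divergences takes of order $k/(\varepsilon^2\log k)$ observations in the regime $\log n\asymp\log k$. Theorem 3 gives the exact order for auditing pure privacy on a given pair of inputs against violations of size $\varepsilon$. Testing is cheaper than estimation by the factor $\min(1/\varepsilon,\log^2k)$.

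**Related work.** Tolerant testing enlarges the null to a ball in the norm that also measures separation [5, 15]. Here the null is an $L_\infty$ constraint and separation is in $L_1$, and this mismatch produces the staircase. Inouzhe Valdes [12] uses kernel witnesses to certify contamination in total variation.

In Gaussian models, Juditsky and Nemirovski [14] and Blanchard, Carpentier and Gutzeit [3] showed that testing positivity is as hard as estimation, up to logarithms. Part 2 of Theorem 2 is a two-sample counterpart of their results. To our knowledge, the sequence of transitions, its thresholds, and the exact orders in Theorems 3 and 4 are new.

The exponents in Theorem 2 also arise in estimating even $L_r$ norms, in the work of Lepski, Nemirovski and Spokoiny [16]. We use their duality between polynomial approximation and moment matching, together with the unbiased polynomial estimators and sample splitting developed in [4, 21]. Moment-matching priors with an extra moment constraint appear in [11, 21]. Ferreira Pinto and Harms [8] exploit the behaviour of Chebyshev polynomials outside their interval to test support size. Refining a histogram to handle $s>1$ follows [1].

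## 5 Conclusions

In the models of Theorems 1 and 2, the ratio of unexplained difference to permitted bias determines the order of the optimal statistic and the exponent of the sample size. Several questions remain open: the rate exactly at a threshold, the logarithmic factor for $s>1$, and adjustment for recorded confounders with an unknown propensity score. The constants in our tests were chosen for short proofs and are not calibrated for practical use.

## Supplement A: Proofs

We take the two sample sizes to be independent Poisson variables with mean $n$. This changes the sample complexity by a constant factor. Indeed, a Poisson sample can be drawn from a constant multiple of $n$ observations, and conversely, with failure probability below $0.01$. An independent pilot sample costs another factor of two.

Each lower bound uses two priors, which give probability at least $0.95$ to the null and alternative parts of the class respectively. If the two mixture laws of the data are within total variation $0.1$, no test has both errors below $0.11$.

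### A.1 Propositions 1 and 2

*Proof of Proposition 1.* Let $f_t$ be the density of $Y^t$. Bayes' rule and (1) give $(1-\gamma)f_t\le p_t\le(1+\gamma)f_t$. Hence
$$(1-\gamma)p_1-(1+\gamma)p_0\le(1-\gamma^2)(f_1-f_0),$$
and the same holds with the groups exchanged. By (2), $\Delta\le\frac12\|f_1-f_0\|_1$. For the converse, draw $Y^0=Y^1=Y\sim M$ and set $T=1$ with probability $(1+\theta(Y))/2$. ∎

*Proof of Proposition 2.* Substitute $x=\cosh(z/j)$, so that $\mathsf T_j(x)=\cosh z$ and
$$j^2\delta_j=\max_{z\ge0}\frac{2j^2\sinh^2(z/2j)}{\cosh^2z}.$$
The numerator decreases in $j$ to $z^2/2$. Thus $j^2\delta_j$ is nonincreasing, and it lies between $1/(2\cosh^21)>1/5$ and $\delta_1=1/4$. The remaining claims follow from (3) and from $|\mathsf T_j|\le1$ on $[-1,1]$. ∎

The maximizing $z$ solves $2j\tanh(z/2j)\tanh z=1$. The left side increases in both $j$ and $z$, and for $j=1$ the root has $\cosh z=2$. The maximizer $\zeta_j$ in the definition of $\delta_j$ therefore satisfies
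$$1<\zeta_j\le2,\qquad\mathsf T_j(\zeta_j)^2\le4,\qquad\tfrac15\le j^2(\zeta_j-1)\le1. \tag{4}$$

### A.2 Two testing lemmas

Let $A_i,B_i$, $i\le k$, be independent Poisson counts with means $a_i,b_i$. For fixed $|\alpha|,|\beta|\le2$, put
$$u_i=\alpha a_i-\beta b_i,\qquad v_i=\alpha^2a_i+\beta^2b_i,\qquad\ell=\log(1000k).$$
By Bernstein's inequality for Poisson variables, with probability at least $0.998$,
$$|\alpha A_i-\beta B_i-u_i|\le\sqrt{2v_i\ell}+\ell\quad\text{for all }i. \tag{5}$$

Write $r=2j$ and $g=\mathsf T_j^2$. Given widths $W_i>0$, a shift $x_0$ and a set $I$ of cells, put
$$x_i=x_0+u_i/W_i,\qquad G=\sum_{i\in I}W_i\,g(x_i),\qquad\overline W=\sum_{i\le k}W_i .$$
Expand $g(x_i)$ in the monomials $a_i^pb_i^q$, and replace each by the product of falling factorials $(A_i)_p(B_i)_q$. This gives an unbiased estimate $\hat g_i$. Let $\hat G=\sum_{i\in I}W_i\hat g_i$.

**Lemma 1.** *Let $\eta\in(0,1]$ and $D=3000/\eta$. Suppose that $\max_iW_i\le\overline W/K$ and*
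$$\max\{1,\ |x_i|,\ rv_i/W_i^2\}\le K^{1/r}/D\qquad(i\in I). \tag{6}$$
*The test that rejects when $\hat G>(1+\eta/2)\overline W$ distinguishes $G\le\overline W$ from $G\ge(1+\eta)\overline W$ with errors at most $0.01$.*

*Proof.* Drop the index $i$. The unbiased estimate of $e^{zu}$ is $E_z=(1+\alpha z)^A(1-\beta z)^B$, and $\mathbb E[E_zE_{z'}]=e^{(z+z')u+zz'v}$. Comparing coefficients in $z$ and $z'$ gives
$$\mathbb E\hat g^2=\sum_{l=0}^r\frac{\sigma^{2l}}{l!}\,g^{(l)}(x)^2,\qquad\sigma^2=v/W^2 .$$
Let $\bar x=\max(1,|x|)$. The polynomial $g$ has $r$ roots in $[-1,1]$ and leading coefficient at most $2^r$, so $|g^{(l)}(x)|/l!\le2^r\binom rl(2\bar x)^{r-l}$. Using $\binom rl\,l!\le r^l$ and then (6),
$$\mathbb E\hat g^2\le4^r(4\bar x^2+r\sigma^2)^r\le32^r\bar x^{2r}+8^r(r\sigma^2)^r\le2(32/D)^rK\bar x^r .$$
Since $\mathsf T_j(x)\ge x^j$ for $x\ge1$, we have $\bar x^r\le1+g(x)$. Summing over the cells,
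$$\operatorname{Var}\hat G\le2(32/D)^r\,\overline W(\overline W+G)\le4(32/D)^2\max(\overline W,G)^2 .$$
Under either hypothesis, $G$ is at distance at least $\frac\eta4\max(\overline W,G)$ from the threshold. Chebyshev's inequality bounds each error by $64(32/3000)^2<0.01$. ∎

The next lemma removes the bound on $|x_i|$.

**Lemma 2.** *Let $\alpha=\beta=1$ and $x_0=0$, and let $I$ contain all cells. Put $K=\overline W/\max_iW_i$ and $\kappa=K^{1/r}$. Suppose that $K\ge\sqrt k$, that $\kappa$ exceeds a constant $\kappa_0(\eta)$, and that $rv_i/W_i^2\le\kappa/D$ for all $i$. Then some test distinguishes $\max_i|x_i|\le1$ from $G\ge(1+\eta)\overline W$ with errors at most $0.02$.*

*Proof.* Put $y_i=\kappa W_i/D$. Reject if the test of Lemma 1 rejects, or if $|A_i-B_i|>y_i/2+\ell$ for some $i$. Since $k\le\kappa^{2r}$, a large $\kappa_0$ ensures $\ell\le3r\log\kappa$ and
$$v_i\ell\le y_i^2\,\frac{3D\log\kappa}{\kappa}\le\frac{y_i^2}{200},\qquad W_i\le\frac{y_i}{10}.$$
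On the event (5), therefore, $|A_i-B_i-u_i|\le y_i/10+\ell$ for all $i$.

Under the null, the second rule does not reject on this event, and Lemma 1 applies with $G\le\overline W$. Under the alternative, Lemma 1 applies unless $|u_i|>y_i$ for some $i$. In that case $v_i\ge|u_i|>y_i$, so $\ell\le y_i/200$, and the second rule rejects on the event (5). ∎

### A.3 Two lemmas for the lower bounds

**Lemma 3** (Priors). *For each $J\ge1$ there are finitely supported probability laws with the following properties.*

1. *Symmetric laws $\mu_0$ on $[-1,1]$ and $\mu_1$ on $[-1,1]\cup\{\pm\zeta_J\}$ have equal moments up to order $2J+1$. Moreover $\mu_1\{\pm\zeta_J\}\ge1/4$ and $\int(|x|-1)_+\,d\mu_1=\delta_J$.*
2. *Laws $\nu_0$ on $[-2J^2,0]$ and $\nu_1$ on $[-2J^2,1]$ have equal moments up to order $J$. Moreover $\nu_1[1/5,1]\ge1/4$, and both have first absolute moment at most $9$.*

*Proof.* Let $z_i=\cos(i\pi/2J)$ for $0\le i\le2J$, and let $l_i$ be the corresponding Lagrange basis polynomials evaluated at $\zeta_J$. The sign of $l_i$ is $(-1)^i=\mathsf T_{2J}(z_i)$, so $\sum_i|l_i|=\mathsf T_{2J}(\zeta_J)$.

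Let $\tau$ be the signed measure with mass $1$ at $\zeta_J$ and mass $-l_i$ at $z_i$. It annihilates all polynomials of degree at most $2J$. Its positive and negative parts each have mass
$$\tfrac12\big(1+\mathsf T_{2J}(\zeta_J)\big)=\mathsf T_J(\zeta_J)^2\le4 .$$
Normalizing and symmetrizing these parts gives $\mu_1$ and $\mu_0$. Their odd moments vanish, which proves part 1.

For part 2, use the Fejér polynomial
$$F(x)=\frac{1-\mathsf T_J(x)}{J^2(1-x)},$$
of degree $J-1$. On $[-1,1]$ it satisfies $0\le F\le1$ and $J^2(1-x)F(x)\le2$. Convexity of $\mathsf T_J$ on $[1,\infty)$ gives $F(\zeta_J)\ge1$.

The measure $F\tau$ annihilates all polynomials of degree at most $J+1$. The common mass of its two parts lies between $F(\zeta_J)$ and $F(\zeta_J)+3$. Normalize the parts and map them by $\xi=J^2(x-1)$. By (4), the atom at $\zeta_J$ lands in $[1/5,1]$, and it has probability at least $1/4$. Under either law, $\mathbb E|\xi|\le1+2\cdot4=9$. ∎

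Write an overline for an average over independent draws $\xi_i$. Once the number of draws exceeds an absolute constant, Markov's and Chebyshev's inequalities show that, with probability at least $0.98$,
$$\overline{|\xi|}\le900\ \text{ under }\nu_0\text{ or }\nu_1,\qquad\text{and also}\quad\overline{\xi_+}\ge1/40\ \text{ under }\nu_1. \tag{7}$$

**Lemma 4** (Mixtures). *Let $\pi_0,\pi_1$ be laws on $[-\omega,\omega]$ with equal moments of all orders below $r$. Let $Q_t$ be the law of a Poisson process with nonnegative intensity $(1+\xi\phi)\,d\Lambda$, where $\xi\sim\pi_t$, $\Lambda$ is finite and $\phi$ is bounded.*

1. *If $y=\omega^2\int\phi^2\,d\Lambda\le r$, then $\mathrm{TV}(Q_0,Q_1)\le(e^2y/r)^{r/2}$.*
2. *Suppose that $|\phi|\le1$, $\int\phi\,d\Lambda=0$, and $\pi_0$ is symmetric and supported on $[-1/2,1/2]$. If $\Lambda$ has mass $\lambda$ and $y=\omega^2\lambda\le r$, then $\chi^2(Q_1\|Q_0)\le4(2e^4y/r)^r$.*

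*Proof.* Let $L_\xi$ be the likelihood ratio with respect to the process with intensity $\Lambda$, and put $L^t=\int L_\xi\,d\pi_t$. Expectations refer to that reference process. Since $\mathbb E[L_\xi L_{\xi'}]=\exp(\xi\xi'\int\phi^2d\Lambda)$,
$$\mathbb E(L^1-L^0)^2\le4\sum_{l\ge r}\frac{y^l}{l!}\le\frac{4e^yy^r}{r!}\le4(e^2y/r)^r .$$
Part 1 follows by Cauchy–Schwarz.

In part 2, $L_\xi=\prod_{i\le S}(1+\xi\phi(Z_i))$, where $Z_1,\dots,Z_S$ are the points of the process. Put $\omega_0=\min(\omega,1/2)$ and $z=1+\omega_0^2$. By symmetry of $\pi_0$,
$$L^0\ge\int\sqrt{L_\xi L_{-\xi}}\,d\pi_0\ge(1-\omega_0^2)^{S/2}\ge z^{-S}.$$
Also $\mathbb E[L_\xi L_{\xi'}\mid S]=(1+\xi\xi'\,\mathbb E\phi(Z_1)^2)^S$, so $\mathbb E[(L^1-L^0)^2\mid S]\le4\sum_{l\ge r}\binom Sl\omega^{2l}$. Finally, $\mathbb E[z^S\binom Sl]=e^{\lambda(z-1)}(\lambda z)^l/l!$. Hence
$$\chi^2(Q_1\|Q_0)\le4e^y\sum_{l\ge r}\frac{(2y)^l}{l!}\le\frac{4e^{3y}(2y)^r}{r!}\le4(2e^4y/r)^r. \qquad∎$$

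The quantity $1+\chi^2$ multiplies over independent blocks. So there is an absolute constant $c_*>0$ such that, for $r\ge2$, products of at most $k$ blocks as in part 2 are within total variation $0.1$ whenever
$$\omega^2\lambda\le c_*\,r\,k^{-1/r}. \tag{8}$$

### A.4 Proof of Theorem 3

*Upper bound.* Let $a_i=nP_1(i)$, $b_i=nP_0(i)$, $\lambda_i=a_i+b_i$, $\alpha=1-\gamma$ and $\beta=1+\gamma$. By (2), it suffices to distinguish $\max_iu_i\le0$ from $\sum_i(u_i)_+\ge n\varepsilon$, and then to repeat the test with the groups exchanged.

Use a pilot sample to form the linear estimates $\hat u_i$ and $\hat\lambda_i$, and put
$$W_i=10\sqrt{\ell\,(\hat\lambda_i+\ell+n/k)} .$$
Condition on a pilot for which (5) holds for both estimates, an event of probability at least $0.996$. Then $\lambda_i\le2\hat\lambda_i+4\ell$ and $\hat\lambda_i\le2\lambda_i+2\ell$. Since $v_i\le4\lambda_i$, this gives
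$$|\hat u_i-u_i|\le W_i,\qquad v_i\ell\le W_i^2 .$$
Since $\sum_i\lambda_i=2n$, Cauchy–Schwarz also gives
$$10\sqrt{k\ell(n+k\ell)}\le\overline W\le23\sqrt{k\ell(n+k\ell)},\qquad\max_iW_i\le23\sqrt{\ell(n+k\ell)}\le\frac{3\overline W}{\sqrt k}.$$

Reject if $\hat u_i>W_i$ for some $i$. On the pilot event this cannot happen under the null. Otherwise, let $I=\{i:\hat u_i\ge-W_i\}$ and $x_i=1+u_i/W_i$. The set $I$ contains every cell with $u_i>0$, and $x_i\in[-1,3]$ on $I$.

Apply Lemma 1 with $\eta=1$, $K=\sqrt k/3$ and $j=\lfloor c\log k\rfloor$. For a small absolute $c$ and large $k$, we have $r\le\ell$ and $K^{1/r}\ge3D$, so (6) holds. Under the null, $x_i\in[-1,1]$ on $I$, and so $G\le\overline W$. Under the alternative, (3) gives
$$G\ge\sum_i(u_i)_+/\delta_j\ge4j^2n\varepsilon .$$
This exceeds $2\overline W$ once $n\ge C\{k/(\varepsilon\log k)+k/(\varepsilon^2\log^3k)\}$.

*Lower bound.* We may assume that $k$ is even. Put $J=\lceil\log k\rceil$ and $\varepsilon'=80\varepsilon/\gamma$. Choose $\varepsilon_0$ so that $\varepsilon'\le\min\{1/900,(1-\gamma)/2\}$.

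Group the points into pairs $(i,i')$. For each pair, draw $\xi_i$ independently from $\nu_0$ under the null prior and from $\nu_1$ under the alternative prior. Set
$$P_1(i)=P_0(i')=\frac{1+\gamma-\varepsilon'\xi_i}{kZ},\qquad P_0(i)=P_1(i')=\frac{1-\gamma-\varepsilon'\xi_i}{kZ}, \tag{9}$$
where $Z=1-\varepsilon'\overline\xi\ge1/2$. Direct calculation gives $\Delta=\gamma\varepsilon'\,\overline{\xi_+}/Z$. This is zero under $\nu_0$. Under $\nu_1$, on the event (7), we have $Z\le2$ and $\Delta\ge\varepsilon$.

Give the tester Poisson samples with mean $nZ\ge n/2$, from which it can still extract a fixed multiple of $n$ observations. The counts in different pairs are then independent. Apply part 1 of Lemma 4 to the four counts of one pair, with $r=J$, the variable $\xi+2J^2\in[0,3J^2]$, and $\Lambda$ equal to the intensity at $\xi=-2J^2$. This gives
$$y\le\frac{36\,n\,\varepsilon'^2J^4}{k\,(1-\gamma+2\varepsilon'J^2)} .$$
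If $n\le ck\{(1-\gamma)/(\varepsilon'^2J^3)+1/(\varepsilon'J)\}$ for a small absolute $c$, then $y\le e^{-6}J$. Each pair then contributes at most $e^{-2J}\le k^{-2}$ to the total variation, and the total is at most $1/k$. ∎

### A.5 Proof of Theorem 1

*Upper bound.* Let $j=j((1-\eta)\varepsilon/\gamma)$ and $w=\max(\gamma,\varepsilon/2)$. If $j\ge2$, then
$$\gamma\ge(1-\eta)\varepsilon/\delta_{j-1}\ge2(j-1)^2\varepsilon\ge j^2\varepsilon/2 .$$
Thus $w\ge j^2\varepsilon/2$ for every $j$.

Take $W_i=2nw/k$ in Lemma 2, so that $x_i=\theta(i)/w$, $K=k$ and $v_i/W_i^2=k/(2nw^2)$. Under the null, $|x_i|\le1$. Under the alternative there are two cases.

- If $w=\gamma$, then $G/\overline W=\mathrm{CD}_j\ge\varepsilon/(\gamma\delta_j)\ge1+\eta$.
- If $w>\gamma$, then $j=1$ and $G/\overline W\ge(\Delta/w)^2\ge4$.

Choose $c_1=c_1(\eta)$ so that $j\le c_1\log k$ implies $k^{1/r}\ge\kappa_0$. For such $j$, Lemma 2 applies as soon as $n\ge Djk^{1-1/r}/w^2$, and this bound is at most $4DN(j)$.

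If $j>c_1\log k$, then $j\ge2$ for large $k$, so $\varepsilon\le1/j^2\le C/\log^2k$. The upper bound of Theorem 3 is then at most $Ck/(\varepsilon^2\log^3k)\le C'N(j)$.

*Lower bound.* Now let $j=j((1+\eta)\varepsilon/\gamma)$. Proposition 2 gives $\gamma\le8j^2\varepsilon$. Pair the points and set $\theta(i)=\xi_i$ and $\theta(i')=-\xi_i$, with independent $\xi_i$ drawn as follows.

- If $j=1$, take $\xi_i=0$ under the null, and $\xi_i=\pm(\gamma+\varepsilon)$ with a fair sign under the alternative. The alternative has $\Delta=\varepsilon$.
- If $j\ge2$, draw $\xi_i/\gamma$ from $\mu_0$ or $\mu_1$, with $J=j-1$. Under $\mu_1$, $\Delta$ is a multiple of a binomial variable with success probability at least $1/4$. Its mean is $\gamma\delta_{j-1}\ge(1+\eta)\varepsilon$. So $\Delta\ge\varepsilon$ with probability at least $0.95$ when $k\ge k_0(\eta)$.

In both cases $|\theta|\le1$, and the moments of order below $r=2j$ agree. The observations in one pair, labelled by group, form a process as in part 2 of Lemma 4, with $\lambda=4n/k$, $\phi=\pm1$ and $\omega\le16j^2\varepsilon$. By (8),
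$$n^*(\mathcal U_k)\ge c\,k^{1-1/(2j)}/(j^3\varepsilon^2).$$
This proves the claim when $j\le10\lceil\log k\rceil$.

For larger $j$, put $J=\lceil\log k\rceil$. Then $\varepsilon\le\gamma\delta_{j-1}\le\gamma/(400J^2)$. Set $\theta(i)=-\theta(i')=\gamma+40\varepsilon\xi_i$, with $\xi_i$ drawn from $\nu_0$ or $\nu_1$. Under $\nu_0$ we have $|\theta|\le\gamma$. Under $\nu_1$ we have $\Delta\ge\varepsilon$ on the event (7).

Apply part 1 of Lemma 4 with $r=J$, $\omega=2J^2$ and $\Lambda$ equal to the intensity at $\xi=0$. Since $\gamma\le1/2$, we get $y\le Cn\varepsilon^2J^4/k$. If $n\le ck/(\varepsilon^2J^3)$, each pair contributes at most $k^{-2}$ to the total variation. This gives the remaining bound. ∎

### A.6 Proofs of Theorem 2 and Proposition 3

*Part 1, upper bound.* Write $\rho=\varepsilon/\gamma>\delta_j$. Fix $\eta\in(0,1/2]$ so small that
$$(1-\eta)\rho-2\eta\ge(1+\eta)^2\delta_j. \tag{10}$$
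Cut $[0,1]^d$ into cubes of side $H$, and cut each cube into $q^d$ equal cells. Let $\bar\theta$ be the $M$-average of $\theta$ on each cell.

On a cube, $\theta$ is within $CH^s$ of its Taylor polynomial. By equivalence of norms on polynomials of bounded degree, the oscillation of that polynomial on a cell is at most $C/q$ times its mean absolute value on the cube. Since $1/R\le m\le R$,
$$\int|\theta-\bar\theta|\,dM\le C\Big(H^s+q^{-1}\int|\theta|\,dM\Big).$$
Also $\int|\theta|\,dM\le\gamma+\Delta$. Take $q$ to be a large constant and $H^s$ a small multiple of $\gamma$, so that the right side is at most $\eta(\gamma+\Delta)$. There are then $k\asymp\varepsilon^{-d/s}$ cells $C_i$, and
$$\int(|\bar\theta|-\gamma)_+\,dM\ge(1-\eta)\Delta-\eta\gamma. \tag{11}$$

The pooled densities in the class are equicontinuous and bounded below. A slightly inflated pilot histogram on a fixed, fine grid therefore gives $\hat m$ with $m\le\hat m\le(1+\eta)m$ everywhere, with probability tending to one uniformly. Condition on this event and put $W_i=2n\gamma\int_{C_i}\hat m$.

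Here $u_i=2n\int_{C_i}\theta\,dM$, so every null pair has $|u_i|\le W_i$, whether or not $\theta$ is smooth. Under the alternative, (3), (11) and (10) give
$$G\ge\frac{\sum_i(|u_i|-W_i)_+}{\delta_j}\ge\frac{2n\{(1-\eta)\varepsilon-2\eta\gamma\}}{\delta_j}\ge(1+\eta)\overline W .$$
Finally, $K\asymp k\to\infty$ and $v_i/W_i^2\le Ck/(n\gamma^2)$. Lemma 2 applies once $n\ge Ck^{1-1/(2j)}/\varepsilon^2$.

*Part 1, lower bound.* Take $m=1$ and a grid of $k=h^{-d}$ cubes, with $1/h$ even, grouped into pairs. Fix a small $\eta$. Let $\psi$ be a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume $1-\eta$. Let $\psi_i$ be its rescaled copy on cube $i$, and set
$$\theta=\sum_i\xi_i(\psi_i-\psi_{i'}). \tag{12}$$
For $j\ge2$, draw $\xi_i/\gamma$ from $\mu_0$ or $\mu_1$, with $J=j-1$. For $j=1$, take $\xi_i=0$ or $\xi_i=\pm(\gamma+2\varepsilon)$.

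The contrast integrates to zero and has Hölder norm at most $C\varepsilon h^{-s}$. This is at most $R$ for a suitable $h\asymp\varepsilon^{1/s}$. The null prior has $|\theta|\le\gamma$. The alternative prior has
$$\Delta\ge(1-\eta)\,\overline{(|\xi|-\gamma)_+}\,.$$
Because $\rho<\delta_{j-1}$, this exceeds $\varepsilon$ with probability tending to one if $\eta$ is small. Part 2 of Lemma 4 applies with $\phi=\pm(\psi_i-\psi_{i'})$, the sign being given by the group, and with $\lambda=4n/k$ and $\omega\le C\varepsilon$. By (8), $n^*\ge ck^{1-1/(2j)}/\varepsilon^2$.

*Part 2, upper bound.* The function $f=(1-\gamma)p_1-(1+\gamma)p_0$ is Hölder of order $s$. Its empirical projection onto piecewise polynomials on cubes of side $h$ has expected $L_1$ error at most $C(h^s+(nh^d)^{-1/2})$. With $C\varepsilon^{-2-d/s}$ observations, we thus obtain $\|\hat f-f\|_1\le\varepsilon/2$ with probability $0.99$.

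Let $E=\{\hat f>0\}$. Under any null, $\int_Ef\le0$. If $\int f_+\ge\varepsilon$, then $\int_Ef\ge\int f_+-\|\hat f-f\|_1\ge\varepsilon/2$. A further $C/\varepsilon^2$ observations distinguish these cases. Repeat with the groups exchanged.

*Part 2, lower bound.* Fix $J$. Let $\chi$ be a fixed smooth function with $|\chi|\le1$ that is odd under the reflection $y_1\mapsto1-y_1$ and equals one on $\{y_1\le1/4\}$. Take $1/h$ to be a multiple of four, and pair the grid cubes in that slab with their mirror images. With $\eta=1/2$ in the definition of $\psi$, set
$$\theta=\gamma\chi+160\,\varepsilon\sum_i\xi_i(\psi_i-\psi_{i'}),\qquad\xi_i\sim\nu_0\text{ or }\nu_1 .$$
For $R$ large and a suitable $h\asymp\varepsilon^{1/s}$, with constants depending on $J$, the pair lies in $\mathcal S_s$. Since $\varepsilon/\gamma\to0$, it is eventually null under $\nu_0$. Under $\nu_1$ it has $\Delta\ge\varepsilon$ on the event (7).

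Part 1 of Lemma 4 bounds the total variation by $k(C_Jn\varepsilon^2/k)^{J/2}$ when $n\varepsilon^2/k$ is small. Hence $n^*\ge c_Jk^{1-2/J}/\varepsilon^2$. As $J$ is arbitrary, the claim follows. ∎

*Proof of Proposition 3.* Use (12) with the laws $\mu_0,\mu_1$ for $J=1$, and multiply the alternative contrast by $1-\eta$. Since $\varepsilon/\gamma<\delta_1$, for small $\eta$ the event $\Delta\ge\varepsilon$ still has probability tending to one. Take $\varepsilon$ so small that this probability is at least $(1-\eta)^2$.

For any kernel, $\mathrm{MMD}^2$ is a nonnegative quadratic form in $(\xi_i)$. Its mean under the alternative prior is therefore $(1-\eta)^2$ times its mean under the null prior. Its conditional mean given $\Delta\ge\varepsilon$ is then at most the null mean. Some alternative pair consequently has an MMD no larger than that of some null pair. ∎

### A.7 Proof of Theorem 4

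*Upper bound.* Let $\bar p$ be the average of $p$ on cubes of side $h$. Then
$$\|p-\bar p\|_1\le h^{-d}\int_{[-h,h]^d}\|p(\cdot+z)-p\|_1\,dz\le2^dR(dh)^s .$$
By (2), binning preserves the null and reduces $\Delta$ by at most $\|p_0-\bar p_0\|_1+\|p_1-\bar p_1\|_1$. This is at most $\varepsilon/2$ for a suitable $h\asymp\varepsilon^{1/s}$. Apply Theorem 3 with $k=h^{-d}$. Its second term dominates as $\varepsilon\to0$.

*Lower bound.* Choose $h\asymp\varepsilon^{1/s}$, with $1/h$ even and $h^s\ge1800\varepsilon'$. In (9), spread the mass of each point $i$ over a grid cube in the left half of $[0,1]^d$, and the mass of $i'$ over a cube in the right half. Each density is then
$$Z^{-1}\Big\{(1-\gamma)\mathbf 1_{[0,1]^d}+2\gamma\mathbf 1_{\rm half}-\varepsilon'\sum_i\xi_i\mathbf 1_{C_i\cup C_{i'}}\Big\}.$$
Translation by $z$ changes the indicator of a box with volume $V$ and shortest side $a$ by at most $2V(\|z\|_1/a)^s$ in $L_1$. On the event (7), each density therefore changes by at most
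$$2\,(4+1800\,\varepsilon'h^{-s})\,\|z\|_1^s\le10\,\|z\|_1^s .$$
Both priors thus give probability at least $0.98$ to the required parts of $\mathcal N_s$. Positions within cubes carry no information, so the lower bound of Section A.4 applies with $k\asymp\varepsilon^{-d/s}$. ∎
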